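# Limits of Change Detection for Piecewise-Stationary Bandit: A Polynomial Gap between UCB and Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to handle a bandit whose rewards change abruptly is to run UCB, add uniform exploration, and restart when a change detector raises an alarm. This is the design of M-UCB (Cao, Wen, Kveton and Xie, 2019). We determine how far a better detector can take it. Over $T$ rounds with at most one change, of size at least $\delta$, the best worst-case regret over all detectors and exploration rates is $\tilde\Theta(\min\{\sqrt{T/\delta},T^{3/5}\})$. The lower bound needs only two arms and also holds for KL-UCB. Its cause is that UCB ignores a nearly optimal arm for long stretches. Thompson sampling does not. With two arms, restarts and no forced exploration, it has regret $\tilde O(\sqrt{MT})$ on every instance with $M$ stationary segments. We also find the exact exponents for UCB under other exploration schedules, including $4/7$ for diminishing exploration with two arms.

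## 1 Introduction

In a multi-armed bandit, an agent repeatedly pulls one of $K$ arms and sees only that arm's reward. In the piecewise-stationary model, the reward distributions are constant on each of $M$ unknown segments of the horizon. The minimax regret is $\tilde\Theta(\sqrt{MKT})$, where the tilde hides powers of $\log T$.

Cao et al. (2019) attain this rate for large changes with M-UCB, which combines UCB1, periodic forced exploration and a sliding-window test that triggers restarts. If every change has size at least $\delta$, the main term of their bound is $\tilde O(\sqrt{MKT}/\delta)$. They suggest that a simple detector may be enough, and they close by proposing KL-UCB or Thompson sampling in place of UCB1. This leaves two questions. How much can a better detector gain? Does the choice of base learner matter?

We answer both, allowing the detector to be any rule at all. For $\delta\ge T^{-1/5}$, the best possible regret is $\tilde\Theta(\sqrt{T/\delta})$, and M-UCB attains it with its own test after retuning. For smaller changes, the best possible regret is $\tilde\Theta(T^{3/5})$. Thus no detector makes M-UCB minimax optimal.

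Switching to KL-UCB does not help. Switching to Thompson sampling closes the gap with two arms, but not with three. The table gives the best exponent of $T$ over all detectors, for fixed $K$ and at most one change.

| Base learner | Forced exploration | $K=2$ | $K\ge3$ |
|---|---|---|---|
| UCB1 | none | $2/3$ | $2/3$ |
| UCB1 | periodic, as in M-UCB | $3/5$ | $3/5$ |
| UCB1 | diminishing | $4/7$ | $3/5$ |
| UCB1 | any schedule | $1/2$ | $3/5$ |
| Thompson sampling | none or periodic | $1/2$ | at least $3/5$ |

The intuition is as follows. When two arms differ by a small gap $\Delta$, restarting much more often than every $\Delta^{-2}$ rounds prevents the learner from telling them apart. Between restarts, UCB follows the sign of a statistic that moves like a random walk. During an excursion of this walk, one arm receives only forced pulls for about $\Delta^{-2}$ rounds, and a change can be hidden there. Thompson sampling uses probabilities that depend smoothly on a similar statistic, so its exploration is spread over time.

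Section 2 reviews related work and Section 3 defines the model. Section 4 describes monitored Thompson sampling. Section 5 states the results and outlines their proofs, and Section 6 concludes. Full proofs are in the appendices.

## 2 Literature Review

Among passive methods, EXP3.S has regret $\tilde O(\sqrt{MKT})$ (Auer et al., 2002b), matching the $\Omega(\sqrt{MKT})$ lower bound (Zhou et al., 2020; Huang et al., 2025). Sliding-window UCB has good gap-dependent bounds (Garivier and Moulines, 2011), but Mendelson and Tadmor (2025) show that its worst-case regret is at least of order $T^{2/3}$ for every window. Restarting on a timer, which we use in some upper bounds, appears in Besbes et al. (2014).

Active methods restart on an alarm. They include CUSUM-UCB (Liu et al., 2018), M-UCB, GLR-klUCB (Besson et al., 2022), diminishing exploration (Li et al., 2024) and the modular procedures of Huang et al. (2025). Their guarantees deteriorate as changes become small. For instance, the bound for GLR-klUCB scales as $\sqrt T/\delta^2$. Mellor and Shapiro (2013) pair Thompson sampling with a detector, without a regret bound. AdSwitch (Auer et al., 2019) and MASTER (Wei and Luo, 2021) are nearly minimax optimal, but they explore at many scales. To our knowledge, no lower bound with an exponent above $1/2$ was known for the M-UCB design with an arbitrary detector.

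Two works are closest to ours. Mendelson and Tadmor (2025) use a small gap to make forgetting expensive, as our Lemma 2 does. They treat one fixed forgetting rule on deterministic instances, whereas we treat all restart rules and rely on reward noise. Boone (2023) shows that, on a fixed stationary instance, index policies explore in bursts while Thompson sampling does not. We quantify a related contrast for vanishing gaps and turn it into a polynomial difference in regret. The comparison is reversed for total pull counts, where UCB1 is the more stable algorithm (Kalvit and Zeevi, 2021).

## 3 Problem Formulation

### 3.1 Piecewise-Stationary Bandit

There are $T$ rounds and $2\le K\le T$ arms. Rewards are independent and lie in $[0,1]$, and arm $k$ has mean $\mu_k(t)$ in round $t$. A round $\nu$ is a *change-point* if some distribution differs between rounds $\nu$ and $\nu+1$. Its *size* is $\max_k|\mu_k(\nu+1)-\mu_k(\nu)|$. The change-points are fixed in advance and divide the horizon into at most $M\le T$ segments.

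Throughout, $B=T/M$ and $\ell=4\log T$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. In upper bounds, $\tilde O$ treats $K$ as a constant.

### 3.2 Regret Minimization

A policy that pulls $A_t$ in round $t$ has regret
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_k\mu_k(t)-\mu_{A_t}(t)\Big).$$
For $0\le\delta\le1/4$, let $\mathcal E(\delta)$ contain all stationary instances and all instances with a single change-point, located in $[T/4,3T/4]$ and of size at least $\delta$. Write $\rho_\delta$ for a policy's worst-case regret on $\mathcal E(\delta)$. The classical stationary lower bound (Auer et al., 2002b) gives $\rho_\delta\ge c\sqrt T$ for every policy.

### 3.3 Monitored Policies

A *monitored policy* has three components. Each may depend on $T,K,M$ and $\delta$.

**Detector.** After each round, the detector may raise an alarm. It can be any randomized function of the entire history. Alarms divide time into *epochs*. If $\tau$ is the last alarm time, initially $0$, then round $t$ has *age* $a=t-\tau$. We write $n_k$ and $\hat\mu_k$ for the number and average of the rewards seen from arm $k$ earlier in the current epoch.

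**Schedule.** This is a set of ages $1=u_0<u_1<\cdots$ with consecutive differences at least $K$. At each of these ages a *sweep* begins, forcing arms $1,\dots,K$ in order. An alarm cancels an unfinished sweep. The schedule is

- *minimal* if it contains only the initial sweep (the entry "none" in the table);
- *periodic* if all differences equal some $P$;
- *diminishing* if the differences are nondecreasing.

Each class contains the previous one, since $P\ge T$ is allowed.

**Base learner.** It acts in all unforced rounds, called *base rounds*. An *index learner* pulls an arm maximizing
$$U_k=\hat\mu_k+\beta(\hat\mu_k,n_k,a).$$
UCB1 uses the bonus $\beta=\sqrt{2\log a/n_k}$ (Auer et al., 2002a). KL-UCB uses the largest $U_k\le 1$ with $n_k\,\mathrm{kl}(\hat\mu_k,U_k)\le f(a)$. Here $\mathrm{kl}$ is the Bernoulli divergence and $f(a)=\log a+\alpha\log\log a$ with $0\le\alpha\le3$.

*Thompson sampling* draws independent $\theta_k\sim\mathcal N(\hat\mu_k,1/n_k)$ and pulls the arm with the largest draw. This is the flat-prior form of the Gaussian algorithm of Agrawal and Goyal (2017).

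M-UCB is UCB1 with a periodic schedule. Its detector splits the last $w$ rewards of an arm into halves and fires when their sums differ by more than $b$.

## 4 M-TS Algorithm

Monitored Thompson sampling (M-TS) is a two-armed policy with the minimal schedule. Its detector has two parts. The first is a standard comparison of means over all window lengths.

**Algorithm 1 (window test).** Fire if, for some arm $k$ and some $1\le i\le n_k$, the average of the last $i$ rewards of arm $k$ differs from $\hat\mu_k$ by more than $2\sqrt{\ell/i}$.

The second part watches the learner. Let $\Phi$ be the standard normal distribution function. Thompson sampling pulls its less favored arm with probability
$$\pi=\Phi(-|z|),\qquad z=\frac{\hat\mu_1-\hat\mu_2}{\sqrt{1/n_1+1/n_2}}.$$

**Algorithm 2 (M-TS).** The inputs are $T$ and $M$. In a round of age $a$:

1. If $a\le2$, pull arm $a$. Otherwise use Thompson sampling.
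2. Update the counts, the averages and, if $a\ge2$, the probability $\pi$.
3. If $a\ge2$, raise an alarm when the window test fires or $\pi<(a+1)/B$.

Step 3 ensures that each arm has probability at least $a/B$ in every base round of age $a$. This floor rises with age, so M-TS also restarts in stationary environments. The main task is to show that Thompson sampling stays above the floor long enough for these restarts to be affordable.

## 5 Limits of M-UCB and Near Optimality of M-TS

The lower bound applies to every index with the following properties.

**Assumption 1.** There is $\Lambda\ge\ell$ such that, for ages $3\le a\le T$ and counts $1\le n<a$:

(a) $0\le\beta(x,n,a)\le\sqrt{\Lambda/n}$.

(b) If $x_n$ is the average of the first $n$ terms of an i.i.d. Bernoulli($\mu$) sequence with $\mu\in[1/4,1/2]$, then
$$\sum_{a=3}^T\mathbb P\Big(\exists n<a:\ x_n+\beta(x_n,n,a)<\mu+\tfrac1{\sqrt{\Lambda n}}\Big)\le\Lambda.$$

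(c) If $a<T$, $n\ge100\Lambda$, $x,x'\in[1/4,3/4]$ and $|x-x'|\le1/n$, then
$$|\beta(x,n,a+1)-\beta(x,n,a)|\le\frac{\sqrt{\Lambda/n}}{a},\qquad|\beta(x',n+1,a+1)-\beta(x,n,a)|\le\frac{\sqrt{\Lambda/n}}{n}.$$

In words, the bonus has the usual size, is optimistic with a small margin, and varies smoothly.

**Lemma 1.** UCB1 satisfies Assumption 1 with $\Lambda=C\log T$. KL-UCB satisfies it with $\Lambda=C\log^3T$.

**Theorem 1.** Consider a monitored policy with an arbitrary detector and an index satisfying Assumption 1.

(a) If the schedule is minimal, then $\rho_\delta\ge c\Lambda^{-4}T^{2/3}$.

(b) If the schedule is periodic, or if $K\ge3$ and the schedule is arbitrary, then
$$\rho_\delta\ge c\Lambda^{-4}\min\{\sqrt{T/\delta},\,T^{3/5}\}.$$

(c) If the schedule is diminishing, then $\rho_0\ge c\Lambda^{-4}T^{4/7}$.

**Theorem 2.** On every two-armed instance with at most $M$ segments, M-TS has regret $\tilde O(\sqrt{MT})$. No condition on gaps, change sizes or segment lengths is needed.

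The next theorem shows that all exponents in Theorem 1 are exact.

**Theorem 3.** There are monitored UCB1 policies with the following regret on all instances with at most $M$ segments:

(a) $\tilde O(M^{1/3}T^{2/3})$, with the minimal schedule;

(b) $\tilde O(M^{2/5}T^{3/5})$, with a periodic schedule;

(c) $\tilde O(M^{3/7}T^{4/7})$ for $K=2$, with a diminishing schedule;

(d) $\tilde O(\sqrt{MT})$ for $K=2$, with a schedule whose sweeps become more frequent with age.

Moreover, for $\delta\ge T^{-1/5}$, M-UCB itself can be tuned so that $\rho_\delta=\tilde O(\sqrt{T/\delta})$.

**Corollary 1.** For fixed $K\ge2$, the smallest $\rho_\delta$ obtainable by changing the detector and exploration rate of M-UCB is $\tilde\Theta(\min\{\sqrt{T/\delta},T^{3/5}\})$. For $K=2$, replacing UCB1 by Thompson sampling reduces this to $\tilde\Theta(\sqrt T)$ for every $\delta$.

A third arm removes the optimality of Thompson sampling.

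**Theorem 4.** If $K\ge3$, Thompson sampling with any periodic schedule and any detector has $\rho_0\ge c(T/\log T)^{3/5}$.

In the lemmas and proofs below, $T$ is sufficiently large. Smaller horizons are absorbed into the constants of the theorems.

Let $\mathcal G$ be the following event: for every arm, starting round and $n$, the next $n$ rewards observed from that arm have an average within $\sqrt{\ell/n}$ of the average of their means. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le2T^3e^{-2\ell}=2T^{-5}$.

### 5.1 Proof Outline of Theorem 1

Write $\rho=\rho_\delta$. We may assume $\rho\le T^{2/3}/\Lambda^4$. Set
$$\Delta=\frac{\Lambda^3\rho}{T},\qquad N=\frac1{4\Lambda\Delta^2}=\frac{T^2}{4\Lambda^7\rho^2},\qquad s=\Big\lfloor\frac N{\Lambda^2}\Big\rfloor.\tag{1}$$
Together with $\rho\ge c\sqrt T$, this gives $\Delta\le T^{-1/3}/\Lambda$, $N\ge100\Lambda$ and $\sqrt T\le s\le CT/\Lambda^9$.

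In the *reference instance*, arm 1 is Bernoulli($1/2-\Delta$), arm 2 is Bernoulli($1/2$), and any other arms pay zero. A round is *mature* if $n_1,n_2\ge N$. First we show that the detector cannot afford to keep the learner young.

**Lemma 2 (Most rounds are mature).** On the reference instance, the expected number of immature rounds is at most $21T/\Lambda$. The expected number of epochs containing a mature round is at most $T/(\Lambda^3N)$.

The main step shows that a mature index learner often ignores arm 1.

**Lemma 3 (Idle stretches).** On the reference instance, fix a block of $2s$ rounds. Condition on any history for which its first round is mature, with age $a_0$. There is an event of conditional probability at least an absolute constant $c_0>0$ on which the following holds. Suppose that $\mathcal G$ occurs and

1. the block lies in one epoch;
2. the base learner pulls arm 2 at least $s/2$ times in the first half;
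3. arm 1 is forced at most $sN^2/(\Lambda a_0^2)$ times in the block.

Then the base learner never pulls arm 1 in the second half.

**Remark 1.** The lemma does not assume that arm 2 starts with a lead. It holds from every mature state, so the detector gains nothing by choosing which epochs survive.

Finally, we hide a change in an idle stretch. This change-of-measure idea is due to Garivier and Moulines (2011).

**Lemma 4 (Hiding a change).** Consider a stationary instance with best mean $1/2$ and a Bernoulli arm with mean in $[1/2-g,1/2]$, where $g\le1/4$. Suppose that, with probability at least $p$, this arm is pulled at most $j\le d/2$ times in rounds $\nu+1,\dots,\nu+d$. If its mean instead jumps to $1/2+g$ after round $\nu$, the regret is at least $p^2e^{-24jg^2}gd/2$.

Appendix A contains the details.

### 5.2 Proof Outline of Theorem 2

Part (b) of the next lemma is the counterpart of Lemma 3. Part (a) is known in essence (Agrawal and Goyal, 2017).

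**Lemma 5 (Thompson sampling keeps exploring).** Run Thompson sampling, with one initial sweep and no restarts, on two stationary arms with gap $\Delta>0$.

(a) The worse arm is pulled at most $C\log(e+h\Delta^2)/\Delta^2$ times in expectation in the first $h$ rounds.

(b) There is an absolute constant $C_1$ such that, with $Q=\ell^{C_1}$ and any $H\le T$,
$$\mathbb P\Big(\pi\ge\frac1{Q(1+H\Delta^2)}\text{ in all rounds }3,\dots,H\Big)\ge\frac12.$$

This controls the cost of restarts within a segment. To handle changes, call round $t$ *stale* if its epoch contains a round of an earlier segment, and *fresh* otherwise. For a stale round, let $\nu$ be the last change-point before $t$, and put
$$d_t=t-1-\nu,\qquad j_t=1+\min_k\#\{\text{pulls of arm }k\text{ in rounds }\nu+1,\dots,t-1\}.$$

**Lemma 6 (Stale rounds).** Suppose the detector includes the window test and $\mathcal G$ occurs. The test never fires after a fresh round. In a stale round, every arm with $n_k\ge1$ satisfies
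$$n_k\ge j_t/2,\qquad|\hat\mu_k-\mu_k(t)|\le5\sqrt{\ell/j_t}.$$

**Remark 2.** The rising floor of M-TS makes $j_t$ grow at least like $d_t^2/B$. A stale round then costs about $\sqrt B/d_t$, so each change costs $\tilde O(\sqrt B)$ whatever its size.

Appendix B contains the details. Theorems 3 and 4 are proved in Appendix C.

## 6 Conclusion

With one change of size at least $T^{-1/5}$, the simple test of M-UCB is as good as any detector, up to logarithms. For smaller changes, no detector takes the design below $T^{3/5}$. With two arms, the obstacle is the timing of UCB's exploration. It can be removed by Thompson sampling or by exploration that increases with age.

Our lower bounds use one change, so we do not claim that the powers of $M$ in Theorem 3(a)–(c) are optimal. The lower bounds do not cover restarts of individual arms or schedules that vary between epochs. The upper bounds assume a known $M$, and we have not optimized logarithmic factors.

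# Appendices

## A Detailed Proof of Theorem 1

### A.1 Proof of Lemma 1

Condition (a) is immediate for UCB1. For KL-UCB it follows from Pinsker's inequality and $f(a)\le\ell$.

For (b), put $\eta=\Lambda^{-1/2}$. For UCB1, $\sqrt{2\log a}-\eta\ge\sqrt{1.5\log a}$. Hoeffding's inequality and a union bound over $n$ therefore bound the $a$th term by $a^{-2}$.

For KL-UCB, let $q=\mu+\eta/\sqrt n\le3/4$, and suppose the index at $x=x_n$ is below $q$. Then $x<q$ and $n\,\mathrm{kl}(x,q)>\log a>1$. If $x\ge\mu$, then $n\,\mathrm{kl}(x,q)\le6\eta^2<1$, a contradiction. Hence $x<\mu$, and
$$\mathrm{kl}(x,q)-\mathrm{kl}(x,\mu)=\int_\mu^q\frac{y-x}{y(1-y)}\,dy\le6(q-\mu)(q-x).$$
If $n\,\mathrm{kl}(x,\mu)\le\log a-1$, Pinsker's inequality would give
$$n\,\mathrm{kl}(x,q)\le\log a-1+6\eta\big(\eta+\sqrt{\log T}\big)\le\log a,$$
again a contradiction. So $n\,\mathrm{kl}(x,\mu)>\log a-1$. Theorem 10 of Garivier and Cappé (2011), with sampling stopped at the first violation, states that for $y>0$,
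$$\mathbb P\big(\exists n\le a:\ x_n<\mu,\ n\,\mathrm{kl}(x_n,\mu)>y\big)\le e\lceil y\log a\rceil e^{-y}.$$
The $a$th term is thus at most $C\log^2a/a$, and the sum is at most $C\log^3T$.

For (c), write the bonus as $\psi(x,v)$ with $v=\sqrt{f(a)/n}$. For UCB1, take $f=\log$ and $\psi=\sqrt2\,v$. For KL-UCB, $\mathrm{kl}(x,x+y)=y^2G(x,y)$ with $G$ smooth and positive near $y=0$, and $\psi$ solves $\psi\sqrt{G(x,\psi)}=v$. By the implicit function theorem, $\psi$ is smooth on $[1/4,3/4]\times[0,v_0]$ for some absolute $v_0>0$, with $\psi(x,0)=0$.

In both cases, $|\partial_x\psi|\le Cv$ and $|\partial_v\psi|\le C$. For $n\ge100\Lambda$ we have $v\le\sqrt{\ell/n}\le v_0$. Increasing $a$ by one changes $v$ by at most $C/(a\sqrt n)$, and increasing $n$ by one changes it by at most $v/n$. Since $a>n$, condition (c) follows. ∎

### A.2 Proof of Lemma 2

Let $V$ count the pulls of arms other than 2. Each costs at least $\Delta$, so
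$$\mathbb EV\le\rho/\Delta=T/\Lambda^3.\tag{2}$$
An epoch containing a mature round has at least $N$ pulls of arm 1, which proves the second claim. Every epoch starts with arm 1, so there are at most $V$ epochs.

We now count immature rounds. At most $V$ of them pull an arm other than 2. At most $V$ force arm 2, because each such pull follows a pull of arm 1. At most $V$ are base pulls of arm 2 with $n_2<N\le n_1$, because an epoch has no more of these than it has pulls of arm 1.

The remaining ones are base pulls of arm 2 with $n_1<N$. By Assumption 1(b), applied conditionally at the start of each epoch, the expected number with $U_1<\mu_1+1/\sqrt{\Lambda n_1}$ is at most $\Lambda\,\mathbb EV$. For the others, $n_1<N$ gives $\Delta<1/(2\sqrt{\Lambda n_1})$, so on $\mathcal G$,
$$\frac12+\frac1{2\sqrt{\Lambda n_1}}\le U_1\le U_2\le\frac12+2\sqrt{\frac\Lambda{n_2}}.$$
Thus $n_2\le16\Lambda^2n_1$, and there are at most $16\Lambda^2V$ such rounds. The expected total is at most
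$$(3+\Lambda+16\Lambda^2)\,T/\Lambda^3+T\,\mathbb P(\mathcal G^c)\le21T/\Lambda.\qquad∎$$

### A.3 Proof of Lemma 3

Let $m_1,m_2\ge N$ be the counts at the start of the block, so $m_2/m_1\le a_0/N$. Consider the rounds of the block up to its first alarm. Write $X_t$ for the observed reward and $D_t=U_2-U_1$ for the index difference before round $t$.

Set $I_t=1$ if $D_t>0$ or the base learner pulls arm 2, and $I_t=0$ otherwise. This indicator is known before $X_t$. If $I_t=1$ then $D_t\ge0$, and if $I_t=0$ then $D_t\le0$. In either case,
$$D_{t+1}^+\ge D_t^++I_t(D_{t+1}-D_t),\tag{3}$$
which is a discrete form of Tanaka's inequality. Also, a pull of arm 1 with $I_t=1$ must be forced.

*The event.* List the rewards from rounds with $I_t=1$ and $A_t=2$, and extend the list by independent fair bits. The list is i.i.d. Bernoulli($1/2$). Let $W(i)$ be the sum of its first $i$ terms minus $i/2$. By Donsker's theorem, the event
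$$W(i)\ge\sqrt s\quad\text{for all }s/2\le i\le2s\tag{4}$$
has probability at least $2c_0$, for an absolute $c_0>0$ and all large $s$.

Let $Z$ be the martingale, started at zero, with increments
$$I_t\mathbb 1\{A_t=2\}\Big(\frac{m_2}{n_2+1}-1\Big)\Big(X_t-\frac12\Big)-I_t\mathbb 1\{A_t=1\}\frac{m_2}{n_1+1}(X_t-\mu_1).$$
Stop it at the first alarm, or just before a forced pull that would violate condition 3. Its variance is at most
$$\frac{2s}4\Big(\frac{2s}N\Big)^2+\frac14\cdot\frac{sN^2}{\Lambda a_0^2}\Big(\frac{m_2}{m_1}\Big)^2\le\frac s\Lambda.$$
Doob's inequality gives $\max|Z|\le\sqrt s/2$ with probability at least $1-4/\Lambda$. We take the intersection of this event with (4). Its probability is at least $c_0$.

*The implication.* Assume $\mathcal G$ and conditions 1–3. Both averages lie in $[1/4,3/4]$, so Assumption 1(c) applies. For $k\in\{1,2\}$, a pull of arm $k$ changes $U_k$ by
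$$\frac{X_t-\mu_k}{n_k+1}+e_t,\qquad|e_t|\le\frac{2\sqrt{\Lambda/N}}{m_k}.$$
A round without a pull of arm $k$ changes $U_k$ by at most $\sqrt{\Lambda/N}/m_2$, since the age exceeds $m_2$.

Let $J\le s$ be the number of forced pulls of arm 1 in the block. Condition 3 gives $J(m_2/m_1)^2\le s$, and hence $Jm_2/m_1\le s$. After multiplication by $m_2$, all these error terms, over rounds with $I_t=1$, sum to at most
$$(6s+2Jm_2/m_1)\sqrt{\Lambda/N}\le8\sqrt{s/\Lambda}.$$

Let $u$ be a round in the second half, and let $i$ count the earlier rounds of the block with $I_t=1$ and $A_t=2$. Condition 2 gives $s/2\le i\le2s$. Summing (3),
$$m_2D_u^+\ge W(i)-\max|Z|-8\sqrt{s/\Lambda}>0.$$
So $U_2>U_1$ in round $u$. ∎

### A.4 Proof of Lemma 4

Let $E$ be the event that the arm is pulled at most $j$ times in the window. It depends on the arm's rewards after $\nu$ only through the first $j$ that are observed. The $\chi^2$-divergence of the old Bernoulli law from the new one is at most $(2g)^2/(3/16)\le24g^2$. By Cauchy–Schwarz,
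$$p^2\le\mathbb P_{\rm old}(E)^2\le\mathbb P_{\rm new}(E)\,(1+24g^2)^j.$$
On $E$, at least $d/2$ rounds each cost at least $g$ in the changed instance. ∎

### A.5 Proof of Theorem 1

For parts (b) and (c), we may also assume $\rho\le T^{3/5}/\Lambda^4$.

**Step 1: forced pulls.** Let $F(h)$ count the sweeps starting in the first $h$ ages. For a diminishing schedule, $F$ is subadditive. If arm 1 always pays 0 and arm 2 always pays 1, then epochs of lengths $h_1,h_2,\dots$ cost at least $\sum_iF(h_i)\ge F(T)$. Therefore $F(T)\le\rho$. For a periodic schedule this gives
$$T/P\le\rho.\tag{5}$$

On the reference instance, let $\mathcal F$ be the set of mature rounds in which arm 1 is forced, and let $a_t$ be the age of round $t$. We claim that
$$\mathbb E|\mathcal F|\le\varphi T,\qquad\mathbb E\sum_{t\in\mathcal F}a_t^2\le3\rho T^2,\tag{6}$$
with $\varphi$ as follows.

- *Minimal schedule:* $\varphi=0$, since $\mathcal F$ is empty.
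- *Periodic schedule:* $\varphi=3\rho/T$. Initial sweeps are immature, so $|\mathcal F|\le T/P\le\rho$.
- *Any schedule with $K\ge3$:* $\varphi=3\rho/T$. A sweep either reaches arm 3, at cost $1/2$, or is the last of its epoch. Lemma 2 gives $\mathbb E|\mathcal F|\le2\rho+T/(\Lambda^3N)=2\rho+4\Lambda\Delta\rho\le3\rho$.
- *Diminishing schedule:* $\varphi=\rho/N$. Each epoch has at most $\rho$ sweeps, at most $T/N$ epochs contain a mature round, and $\sum_ih_i^2\le T^2$.

In every case $\varphi\le4T^{-1/5}$.

**Step 2: idle blocks.** Place at least $T/(5s)$ disjoint blocks of length $2s$ in $(T/4,3T/4]$. A block is *mature* if all its rounds are. Such a block lies in one epoch.

A block that is not mature is either entirely immature or contains a transition between mature and immature rounds. Each epoch with a mature round accounts for at most two transitions. By Lemma 2, the expected number of blocks that are not mature is $O(T/(s\Lambda))$.

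At most $2V$ rounds are not base pulls of arm 2. By (2), the expected number of blocks violating condition 2 of Lemma 3 is at most $4T/(s\Lambda^3)$.

Under the minimal schedule, no mature block violates condition 3. In the other cases, (6) bounds the expected number of mature blocks violating it by
$$\frac{3\rho T^2\Lambda}{sN^2}=\frac Ts\cdot\frac{48\Lambda^{15}\rho^5}{T^3}\le\frac{48T}{s\Lambda^5}.$$

All these exceptions form an $O(1/\Lambda)$ fraction of the blocks in expectation. By Lemma 3, with probability at least $c_0/2$, a uniformly chosen block is mature and has no base pull of arm 1 in its second half.

**Step 3: the change.** Fix an integer $1\le d\le s$, and cut $\lfloor s/d\rfloor$ windows of length $d$ from each second half. There are at least $T/(10d)$ windows. By (6), a uniformly chosen window contains at most $10\varphi d$ rounds of $\mathcal F$ in expectation.

By Markov's inequality and Step 2, some fixed window has at most $40\varphi d/c_0\le d/2$ pulls of arm 1 with probability at least $c_0/4$. Lemma 4 now gives
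$$\rho\ge c\,gd\quad\text{whenever }\max\{\delta,\Delta\}\le g\le\tfrac14\text{ and }\varphi dg^2\le1.$$

If $\varphi s\le16$, take $g=1/4$ and $d=s$. Then $\rho\ge cs$, and (1) gives $\rho\ge cT^{2/3}/\Lambda^3$. This proves (a), and also (b) and (c) in this case.

Otherwise take $g=\max\{\delta,(\varphi s)^{-1/2}\}$ and $d=\lfloor1/(\varphi g^2)\rfloor$. These are admissible because $1/4\ge g\ge s^{-1/2}\ge\Delta$ and $1\le d\le s$. Hence
$$\rho\ge c\min\Big\{\frac1{\varphi\delta},\sqrt{\frac s\varphi}\Big\}.$$
With $\varphi=3\rho/T$, either $\rho^2\ge cT/\delta$ or $\rho^5\ge cT^3/\Lambda^9$, which proves (b). With $\varphi=\rho/N$ and $\delta=0$, we get $\rho^7\ge cT^4/\Lambda^{16}$, which proves (c). ∎

## B Detailed Proof of Theorem 2

### B.1 Proof of Lemma 5

Let arm 1 be the better arm, and let $\hat\mu_{k,n}$ be the average of the first $n$ rewards of arm $k$.

**Part (a).** We follow Agrawal and Goyal (2017). Put $x=\mu_1-\Delta/2$ and $u=\lceil32\log(e+h\Delta^2)/\Delta^2\rceil$. Separate the pulls of arm 2 according to whether $n_2<u$ and whether $\hat\mu_2>\mu_2+\Delta/4$. The expected number that are forced or have $\theta_2>x$ is at most
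$$u+\sum_{n\ge1}e^{-n\Delta^2/8}+he^{-u\Delta^2/32}\le u+9/\Delta^2.$$

Every other pull of arm 2 has $\theta_1,\theta_2\le x$. Let $p_m=\Phi(\sqrt m(\hat\mu_{1,m}-x))$. Given a history with $n_1=m$, independence of the draws gives
$$\mathbb P(\theta_1,\theta_2\le x)\le\frac{1-p_m}{p_m}\,\mathbb P(A_t=1).$$
So the expected number of these pulls is at most $\sum_m\mathbb E[(1-p_m)/p_m]$.

Write $p_m=\Phi(Y+v)$, with $Y=\sqrt m(\hat\mu_{1,m}-\mu_1)$ and $v=\Delta\sqrt m/2$. If $Y\ge-v/2$, the ratio is at most $e^{-v^2/8}$. Otherwise it is at most $Ce^{Y^2}\le Ce^{3Y^2/2}e^{-v^2/8}$. Hoeffding's bound $\mathbb P(|Y|>y)\le2e^{-2y^2}$ gives $\mathbb Ee^{3Y^2/2}\le7$. The sum is therefore at most $C\sum_me^{-m\Delta^2/32}\le C/\Delta^2$.

**Part (b).** Put $\lambda=\log\ell$ and $t_0=\lceil\ell^4/\Delta^2\rceil$. With probability at least $3/4$, the event $\mathcal G$ occurs and

- $|\hat\mu_{k,n}-\mu_k|\le\sqrt{2\lambda/n}$ for both arms and all $n\le T$;
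- $n_2\le C\lambda/\Delta^2$ through round $t_0$, and $n_2\le C\ell/\Delta^2$ through round $T$.

The first statement follows from the maximal Hoeffding inequality, with failure probability at most $2\ell^{-2}$ per arm and dyadic range of $n$. The second follows from (a) and Markov's inequality. We work on this event.

Let $y_n=\sqrt n(\mu_1-\hat\mu_{2,n})$. Then $|y_n-\Delta\sqrt n|\le\sqrt{2\lambda}$, and
$$z=\frac{y_{n_2}+\sqrt{n_2}(\hat\mu_1-\mu_1)}{\sqrt{1+n_2/n_1}}.$$
Hence there is an absolute $C_2\ge3$ such that $z\ge-C_2\sqrt\lambda$ always, and
$$|z|,\ |y_{n_2}|\le C_2\sqrt\lambda\quad\text{through round }t_0.\tag{7}$$
After round $t_0$ we have $n_2/n_1\le C/\ell^3$ and $|y_{n_2}|\le C\sqrt\ell$, so
$$|z-y_{n_2}|\le1/\ell.\tag{8}$$

Let $q=1/(Q(1+H\Delta^2))$, and define $\zeta$ by $\Phi(-\zeta)=q$. Choose $C_1\ge3$ large enough that $\zeta\ge2C_2\sqrt\lambda$. For large $T$ we also have $\zeta\le\sqrt\ell$.

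Suppose $\pi<q$ in some round $t\le H$, with $n_2=n$. Then $z>\zeta$, so $t>t_0$ by (7), and $y_n\ge\zeta-1/\ell$ by (8). In particular, $\Delta\sqrt n\ge\zeta/2$.

Put $i_0=\lceil(\Delta\ell)^{-2}\rceil$, which is at most $n/2$. The quantity $\sqrt n\,y_n$ is the sum of $\mu_1-X$ over the first $n$ rewards $X$ of arm 2. For $1\le i\le i_0$, its last $i$ terms sum to at most $1/\Delta$. This is trivial if $i_0=1$. Otherwise $i\le2(\Delta\ell)^{-2}$, and $\mathcal G$ bounds the sum by $i\Delta+\sqrt{i\ell}\le1/\Delta$. Consequently,
$$y_{n-i}\ge y_n-\frac1{\Delta\sqrt n}\ge\zeta-\frac3\zeta>C_2\sqrt\lambda.$$

By (7), the last $i_0$ pulls of arm 2 all occurred after round $t_0$. By (8), each occurred with $z\ge\zeta-4/\zeta$. The Gaussian tail estimate then bounds the conditional probability of each by $\Phi(-\zeta+4/\zeta)\le Cq$.

In $H$ rounds, the expected number of pulls of arm 2 made with conditional probability at most $Cq$ is at most $CqH$. The probability of at least $i_0$ such pulls is at most $CqH/i_0\le C\ell^2/Q\le1/4$. The total failure probability is at most $1/2$. ∎

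### B.2 Proof of Lemma 6

After a fresh round, the two averages compared by the test are each within $\sqrt{\ell/i}$ of the same mean, so the test is silent.

For a stale round, both claims are trivial if $j_t=1$. Otherwise arm $k$ has $i\ge j_t-1\ge j_t/2$ rewards since $\nu$, and their average is within $\sqrt{\ell/i}$ of $\mu_k(t)$. The test was silent after round $t-1$, so $|\hat\mu_k-\mu_k(t)|\le3\sqrt{\ell/i}\le5\sqrt{\ell/j_t}$. ∎

### B.3 Proof of Theorem 2

We may assume $\sqrt B\ge Q$, since otherwise $T\le Q\sqrt{MT}$.

*Fresh rounds.* Fix a segment of length $L$ and gap $\Delta$. If $\Delta\le Q/\sqrt B$, it costs at most $QL/\sqrt B$. Otherwise put $H=\lfloor\sqrt B/(Q\Delta)\rfloor\ge1$. Then
$$H(1+H\Delta^2)/B\le2/Q^2\le1/Q,$$
so the lower bound on $\pi$ in Lemma 5(b) is at least $H/B$.

Condition on the start of an epoch in this segment. The window test fires after one of its fresh rounds with probability at most $2T^{-5}$. So, with probability at least $1/3$, the epoch lasts at least $H$ rounds or reaches the segment's end. At most $L/H+1$ epochs can do so. Hence at most $3(L/H+1)$ epochs start in the segment in expectation.

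By Lemma 5(a), the fresh rounds of each epoch cost at most $C\ell/\Delta$ in conditional expectation. The fresh rounds of the segment therefore cost at most $C\ell(QL/\sqrt B+\sqrt B)$. Summing over segments gives $C\ell Q\sqrt{MT}$.

*Stale rounds.* Every base round has $\pi\ge1/T$, so $z^2\le\ell/2$. On $\mathcal G$, Lemma 6 bounds the true gap in a stale base round by
$$\sqrt{2\ell/j_t}+10\sqrt{\ell/j_t}\le12\sqrt{\ell/j_t}.$$

Fix a change-point $\nu$ and an arm. Let $S$ count the arm's pulls since $\nu$, and let $\Sigma$ be the sum of its conditional pull probabilities since $\nu$. The process $e^{\Sigma/2-S}$ is a supermartingale. So $S\ge\Sigma/2-\ell$ at all times, except with probability $T^{-4}$. Take a union bound over change-points and arms.

While the epoch continues, round $\nu+i$ with $i\ge2$ is a base round, and each arm has probability at least $i/B$. Thus $j_t\ge d_t^2/(4B)-2\ell$. This is at least $d_t^2/(8B)$ when $d_t\ge4\sqrt{\ell B}$. The stale rounds following $\nu$ cost at most
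$$1+4\sqrt{\ell B}+\sum_{d=1}^T\frac{12\sqrt{8\ell B}}d\le C\ell^{3/2}\sqrt B.$$
There are fewer than $M$ change-points, and $M\sqrt B=\sqrt{MT}$. The exceptional events contribute $O(1)$. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

The event $\mathcal G^c$ contributes $O(1)$, so we bound costs on $\mathcal G$. We begin with two estimates for UCB1.

Call a fresh base round *faulty* if the index of a fixed optimal arm is below its mean. At age $a$ this has conditional probability at most $a^{-3}$, given the start of the epoch. So each epoch has at most one faulty round in expectation. Any other fresh base round costs at most $2\sqrt{\ell/n_{A_t}}$. If there are at most $E$ epochs on $\mathcal G$, Cauchy–Schwarz bounds the expected cost of all fresh base rounds by
$$4\sqrt{\ell KTE}+E+O(1).\tag{9}$$

With the window test, Lemma 6 shows that a stale base round costs at most $11\sqrt{\ell/j_t}$. If sweeps start at most $P$ rounds apart, then $j_t\ge(d_t+1)/P$. The stale base rounds among the first $h$ rounds of a segment therefore cost at most
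$$22\sqrt{\ell Ph}.\tag{10}$$

Call an epoch *complete* if it lies in one segment and ends in an alarm. At most $M$ epochs are not complete. On $\mathcal G$, the window test never ends a complete epoch.

**Part (a).** Restart every $H=\lceil B^{2/3}\rceil$ rounds. There are at most $MH$ stale rounds and $K(T/H+1)$ forced rounds. Adding (9) gives $\tilde O(MB^{2/3})$.

**Part (b).** Take $P=K\lceil B^{2/5}\rceil$. Restart when the window test fires or the age reaches $H=\lceil B^{4/5}\rceil$. Then $E\le T/H+M$, and forced rounds cost at most $K(T/P+E)$. Adding (9) and $M$ times (10), with $h=H$, gives $\tilde O(MB^{3/5})$.

**Part (c).** Set
$$P_1=2\lceil B^{2/7}\rceil,\quad P_2=2\lceil B^{3/7}\rceil,\quad H=P_1\lceil B^{4/7}\rceil,\quad\kappa=4\sqrt\ell\,B^{-1/7}.$$
Start sweeps every $P_1$ rounds through age $H+1$, and every $P_2$ rounds afterwards. Use the window test, and also restart after any round of age at least $H$ with $|\hat\mu_1-\hat\mu_2|\le\kappa$. After age $H$, both counts are at least $B^{4/7}$. Bonuses, and estimation errors in fresh rounds, are then at most $\kappa/4$.

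We have $E\le T/H+M$. So (9) is $\tilde O(MB^{4/7})$, and so is the cost $2(T/P_2+E)$ of forced pulls after age $H$.

Forced pulls through age $H$ cost $O(MB^{4/7})$ in total over the epochs that are not complete. A complete epoch has gap at most $2\kappa$, so over complete epochs they cost $O(\kappa T/P_1)=\tilde O(MB^{4/7})$.

By (10), stale base rounds of age at most $H$ cost $22\sqrt{\ell P_1H}=\tilde O(B^{4/7})$ per segment. At greater ages, UCB1 pulls the empirical leader, whose lead exceeds $\kappa$. If this arm is suboptimal, Lemma 6 gives $\kappa\le10\sqrt{\ell/j_t}$, and hence $d_t+1\le7B^{2/7}P_2$. By (10), these rounds cost $\tilde O(P_2B^{1/7})=\tilde O(B^{4/7})$ per segment.

**Part (d).** Take $u_i=1+2i+\lfloor\sqrt{Bi}\rfloor$. At most $1+h^2/B$ sweeps start in the first $h$ ages. If $d\le2B$ consecutive ages contain exactly $i$ forced pulls of an arm, then $d\le2(i+1)+\sqrt{B(i+1)}$, and so
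$$i+1\ge d^2/(9B).\tag{11}$$
Use the window test, and also restart after a round of age $a\ge2$ if $a\ge B$ or $|\hat\mu_1-\hat\mu_2|>10\sqrt{\ell B}/a$.

By (11), after a fresh round of age $a\ge2$, both counts are at least $a^2/(18B)$. The empirical gap is then within $9\sqrt{\ell B}/a$ of the true gap $\Delta$. So if an epoch has $h$ fresh rounds, then $\Delta h\le C\sqrt{\ell B}$. This bounds the fresh cost of the at most $2M$ epochs that are not complete or have $h\ge B$.

Every other epoch has $\Delta h\ge\sqrt{\ell B}$, so there are at most $T/\sqrt B$ of them. Apart from faulty rounds, each costs at most
$$\Delta(1+h^2/B)+4\ell/\Delta\le Ch\sqrt{\ell/B}.$$
Fresh rounds thus cost $\tilde O(\sqrt{MT})$ in total.

In a stale round with $d_t\ge1$, the restart rule, Lemma 6 and (11) bound the true gap by $40\sqrt{\ell B}/d_t$. Summing gives $\tilde O(\sqrt B)$ per segment.

**M-UCB for $\delta\ge T^{-1/5}$.** Take
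$$P=K\lceil\sqrt{T\delta}\rceil,\qquad w=2\lceil25\ell/\delta^2\rceil,\qquad b=\sqrt{2\ell w}.$$
On $\mathcal G$, each half-window sum is within $b/2$ of the sum of its means, so there is no false alarm. At the change-point, every arm has at least $T/(4P)-1\ge w$ samples.

Let $\delta'\ge\delta$ be the size of the change. The test fires once the arm with the largest change has $\lfloor2b/\delta'\rfloor+1\le w/2$ new samples, if not earlier. This takes at most $(2b/\delta'+1)P$ rounds. Until then, each index is within $\delta'+2\sqrt{\ell/w}\le2\delta'$ of its current mean, so a base round costs at most $4\delta'$.

Stale base rounds therefore cost $O(bP)=O(\ell P/\delta)$. Forced rounds cost at most $K(T/P+2)$, and (9) applies with $E=2$. The total is $\tilde O(\sqrt{T/\delta})$. ∎

### C.2 Proof of Theorem 4

Write $\rho=\rho_0$ and assume $\rho\le T^{3/5}$. Redefine
$$\Delta=\ell\rho/T,\qquad N=\lfloor\Delta^{-2}\rfloor\le CT/\ell^2,\qquad g=\sqrt\Delta.$$
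Let arm 1 always pay $1/2-\Delta$ and arm 2 always pay $1/2$. Let arm 3 be Bernoulli($1/2-g$), and let any other arms pay zero. The number $V$ of pulls of arms other than 2 satisfies $\mathbb EV\le T/\ell$. As before, a round is mature if $n_1,n_2\ge N$.

In an immature base round, $\theta_1-\theta_2$ has mean $-\Delta$ and variance at least $\Delta^2$. So an arm other than 2 is pulled with probability at least $\Phi(-1)>1/7$. There are at most $2V$ forced rounds. Hence the expected number of immature rounds is at most $9T/\ell$. The expected number of epochs with a mature round is at most $T/(\ell N)$.

Except with probability $O(T^{-2})$, the event $\mathcal G$ occurs and every draw satisfies $|\theta_k-\hat\mu_k|\le\sqrt{2\ell/n_k}$. A mature base round then has $\theta_2\ge1/2-g/2$, so it pulls arm 3 only if $n_3\le36\ell/g^2$.

Inequality (5) holds for any base learner, so at most $\rho$ mature rounds force arm 3. The expected number of mature pulls of arm 3 is therefore at most
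$$\frac{36\ell}{g^2}\cdot\frac T{\ell N}+\rho+1\le\frac{CT}{g^2N}.$$

Place at least $T/(3N)$ disjoint blocks of length $N$ in $[T/4+1,3T/4]$. As in Step 2 of Appendix A.5, only an $O(1/\ell)$ fraction of them fail to be mature in expectation. By Markov's inequality, some block has at most $C/g^2\le N/2$ pulls of arm 3 with probability at least $1/2$.

Lemma 4 gives $\rho\ge cgN\ge c\,(T/(\ell\rho))^{3/2}$, that is, $\rho\ge c(T/\ell)^{3/5}$. ∎
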